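# WHICH AMBIGUITIES CAN A BM TENSOR REPRESENTATION HAVE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The exact $r$-term Bhattacharya–Mesner (BM) representations of a tensor, taken modulo rescaling, form an algebraic fiber. We ask which fibers occur. For one term and nonzero entries, the fiber is at most a point. For every fixed $r\ge2$, we prove that fibers of positive, fully observed tensors are universal. They realize every compact real algebraic set, and every polynomial system over $\mathbb Q$, with multiplicities, on a neighborhood of any prescribed bounded set. Consequently, testing real BM rank at most two is $\exists\mathbb R$-complete. Global identifiability is $\forall\mathbb R$-complete even for positive factors with a full-rank Jacobian, and identifiable factors can have an exponentially small stability exponent. We also find a second transition, between two and three terms. For entrywise-nonzero $N\times N\times N$ tensors, the largest number of irreducible components of a fiber is $2^{\Theta(N\log N)}$ at $r=2$ and $2^{\Theta(N^2)}$ at each fixed $r\ge3$.

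## 1 INTRODUCTION

A factor model fitted by reconstruction can return any parameter that reproduces the data. The set of these parameters therefore determines what a fit means. For minimal matrix factorizations, this set is one orbit of the general linear group. For canonical polyadic (CP) decompositions of rank $r$, it depends only on an $r\times r\times r$ core (Kolda & Bader, 2009). In both cases, bounding the rank bounds the complexity of the ambiguity.

The Bhattacharya–Mesner (BM) decomposition is

$$X_{ijk}=\sum_{t=1}^r A_{itk}B_{ijt}C_{tjk}. \tag{1}$$

Anonymous (2027) normalizes its rescaling freedom, solves the one-term problem in closed form, and gives a Jacobian certificate for local identifiability. That work also exhibits ambiguities below the parameter-count ceiling. They arise from separable template ratios and are swept out by products of general linear groups. This suggests a question: do the ambiguities at a small term count belong to a short list of such families?

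We show that they do not. A positive tensor can encode an arbitrary polynomial system in its two-term representations, with no separable template ratio. The encoding preserves the solution scheme, so it transfers topology, singularities, and computational hardness. We then determine the growth rate of the largest number of components of a fiber, and show that it distinguishes two terms from three.

All results concern exact representations of fully observed tensors in the worst case. The term count is fixed, and implied constants may depend on it.

## 2 BM REPRESENTATIONS AND THEIR FIBERS

Write $T_t$ for the $t$th term of (1), and $\odot,\oslash$ for entrywise product and quotient. The *templates* of a term are its three factor matrices. A matrix is *separable* if it has rank one. The *BM rank* over a field is the least $r$ in (1), with zero factor entries allowed.

A gauge transformation multiplies $A_{itk},B_{ijt},C_{tjk}$ by $s_{it}u_{kt}$, $s_{it}^{-1}q_{jt}$, $q_{jt}^{-1}u_{kt}^{-1}$, respectively. We use three facts from Anonymous (2027, Theorems 2 and 9). Entrywise-nonzero representations with the same ordered terms differ by a gauge transformation. Each gauge orbit has a unique point with

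$$A_{it1}=A_{1tk}=B_{1jt}=1. \tag{2}$$

Finally, these normalized factors are Laurent monomials in the entries of the terms. Let $F$ denote the map (1) on the torus of normalized, entrywise-nonzero factors. Representations are *equivalent* if they differ by a gauge transformation and a permutation of terms.

**Definition 1.** The *fiber* $\mathcal F_r(X)$ is the subscheme of this torus defined by $F(z)=X$. A real point is *locally identifiable* if it is isolated among the real points of its fiber, and *globally identifiable* if its permutations are the only real points. A point is *regular* if $DF(z)$ has full column rank, or equivalently if it is a reduced isolated point of its fiber. It is *rigid* if it is regular and every complex $r$-term representation of $F(z)$, zeros allowed, has the same terms up to order.

### 2.1 EDGE LABELS AND RIGID FRAMES

Regard the three index sets as the parts of a complete tripartite graph. A representation assigns a *label* $\theta_e\in\mathbb C^r$ to each edge, and a tensor assigns a number to each triangle. With the standard bilinear pairing, (1) reads

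$$X_{uvw}=\langle\theta_{uv},\theta_{uw}\odot\theta_{vw}\rangle .$$

**Lemma 2.** *There is $n_0=n_0(r)\ge 2r$ such that, in every format with all sides at least $n_0$, the nonvanishing of some nonzero rational polynomial in the labels implies rigidity.*

Appendix A contains the proof. We use the lemma to hold most labels fixed while leaving selected ones free.

A *pattern* has three parts $P_a$ of size $q$, indexed by $a\in\mathbb Z/3$. Edges between $P_a$ and $P_{a+1}$ form *class* $a$. The pattern specifies:

- a positive base label $\beta_e$ on every edge and a positive target on every triangle;
- for each class, a nonzero direction $\delta_a\in\mathbb Q^r$ with coordinate sum zero;
- for each class, a set of *free* edges forming a vertex-disjoint union of complete bipartite graphs.

A labeling is *admissible* if $\theta_e=\beta_e+\xi_e\delta_a$ on the free edges of class $a$, and $\theta_e=\beta_e$ on all other edges. Let $\mathcal S$ be the scheme of those $\xi$ for which all targets are met. Let $\mathcal S^\times$ be its open part where no label has a zero entry.

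**Proposition 3.** *Given a pattern, one can add $n_0$ vertices to each part, put positive rational labels on the new edges, and extend the targets to a positive tensor $X$, so that:*

1. *Every admissible labeling, extended by the new labels, matches $X$ on all new triangles. No two of its templates in the same mode have a separable ratio.*
2. *Extension and normalization identify $\mathcal F_r(X)$ with $r!$ disjoint copies of $\mathcal S^\times$, which are permuted by $S_r$.*
3. *Over any subfield $\mathbb K\subseteq\mathbb C$ containing the data, every $r$-term representation of $X$, zeros allowed, is equivalent to the extension of a point of $\mathcal S(\mathbb K)$. None of its terms is zero.*

*For rational data, the construction takes polynomial time.*

*Proof sketch.* Rigidity fixes all new labels. The new triangles through an old edge then impose linear equations on its label. We arrange that these have rank $r-1$ on free edges and rank $r$ elsewhere. See Appendix B. □

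## 3 TWO TERMS PRODUCE ARBITRARY FIBERS

Let $\Bbbk\subseteq\mathbb R$ be a field, and let $f=(f_1,\dots,f_\mu)$ be polynomials in $\Bbbk[x_1,\dots,x_\nu]$, written as sums of products of scalars and variables. Let $Z$ be the scheme $f=0$. Let $\Delta\subset\mathbb C^\nu$ be the closed unit polydisc; any bounded set can be scaled into $\Delta$.

**Theorem 4.** *Fix $r\ge2$. There are a positive $N\times N\times N$ tensor $X$, a Zariski-open set $U\supset\Delta$, and a morphism $z$ from $U$ to the normalized factors, all defined over $\Bbbk$, such that:*

1. *The map $z$ embeds $Z\cap U$ in $\mathcal F_r(X)$, and its permutations give an isomorphism of schemes*
$$\mathcal F_r(X)\cong S_r\times(Z\cap U).$$
2. *For real $x\in\Delta$, the factors $z(x)$ are positive. No template ratio is separable.*
3. *Every $r$-term representation of $X$ over a field $\Bbbk\subseteq\mathbb K\subseteq\mathbb C$, zeros allowed, determines a point $x\in Z(\mathbb K)$, and is equivalent to $z(x)$ if $x\in U$. No representation has fewer terms.*

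*The side $N$ is linear in the length of $f$. If $\Bbbk=\mathbb Q$, then $X$ is computable in polynomial time.*

*Proof sketch.* Use labels $(1+\epsilon\xi,\,1-\epsilon\xi,\,1,\dots,1)$. A triangle whose edges carry $\xi,\xi',\xi''$ has entry

$$r+2\epsilon^2(\xi\xi'+\xi'\xi''+\xi''\xi). \tag{3}$$

Suppose that nonfree edges carry $\xi=0$. A triangle with one free edge then imposes nothing. Two free edges impose an inversion $\xi\xi'=c$. Three free edges, with target $r$, impose the addition $1/\xi+1/\xi'+1/\xi''=0$. Addition and inversion generate all polynomial arithmetic. Appendix C connects these constraints without creating unwanted ones. □

Some restriction to an open set is unavoidable, because a fiber lies in a torus and so contains no affine line. Compact real sets lose no points.

**Corollary 5.** *Let $M$ be a nonempty compact real algebraic set and let $r\ge2$. There is a positive tensor of BM rank $r$ whose real $r$-term representations, modulo equivalence, form a set isomorphic to $M$. All of them are equivalent to positive representations.*

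*Proof.* Scale $M$ into $\Delta$ and apply Theorem 4 with $\Bbbk=\mathbb K=\mathbb R$. □

For example, the two-term representations of a positive tensor can form a Klein bottle, or consist of exactly seven points. The choice $f=x^2$ gives a positive, globally identifiable representation that is not regular. Thus the constant-rank hypothesis in the converse Jacobian criterion of Anonymous (2027, Theorem 3) cannot be removed.

## 4 DECIDING RANK AND IDENTIFIABILITY

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real solvability of polynomial equations. It contains NP, and $\forall\mathbb R$ is the class of complementary problems.

**Theorem 6.** *Fix $r\ge2$.*

1. *For each subfield $\mathbb K\subseteq\mathbb C$, deciding whether a positive rational tensor has BM rank at most $r$ over $\mathbb K$ is polynomial-time equivalent to deciding solvability of rational polynomial systems over $\mathbb K$. Over $\mathbb R$, it is $\exists\mathbb R$-complete.*
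2. *Local identifiability of a given positive rational representation is $\forall\mathbb R$-hard.*
3. *Global identifiability of such a representation is $\forall\mathbb R$-complete, even if the representation is promised to be regular.*

*Proof sketch.* For rank, homogenize so that any solution can be scaled into $\Delta$. For local identifiability, realize a cone. For global identifiability, adjoin a reduced isolated point to a hard instance. Appendix D gives the reductions. □

Recent preprints establish that Hilbert's tenth problem over $\mathbb Q$ is undecidable (OpenAI, 2026; Bhargava & Burungale, 2026). Given that result, part 1 shows that no algorithm decides whether a positive rational tensor is a sum of two rational BM terms. For one term, checking $O(N^3)$ quartic identities suffices (Anonymous, 2027, Theorem 9).

### 4.1 ACCURATE RECONSTRUCTION WITH INACCURATE FACTORS

Measure distance between representations by the gauge-invariant quantity $\operatorname{dist}(z,z')=\min_{\pi\in S_r}\max_t\|T_t-T'_{\pi(t)}\|_\infty$.

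**Proposition 7.** *Fix $r\ge2$. There is $c>0$ such that the following examples exist in every sufficiently large cubic format.*

1. *A positive, globally identifiable $z_0$ lies on a smooth curve $z_s$ of positive representations with*
$$\operatorname{dist}(z_s,z_0)\ge cs,\qquad \|F(z_s)-F(z_0)\|_F\le s^{2^{cN}}\qquad(0\le s\le\tfrac12).$$
2. *A positive, regular, globally identifiable $z$, with rational entries of $O(\log N)$ bits, admits a positive $z'$ with*
$$\operatorname{dist}(z',z)\ge c,\qquad\|F(z')-F(z)\|_F\le2^{-2^{cN}}.$$

Both examples encode repeated squaring; see Appendix D. The second shows that global uniqueness and a full-rank Jacobian together still permit a wrong factorization that fits to exponentially many digits.

## 5 THE NUMBER OF COMPONENTS JUMPS AT THREE TERMS

Let $M_r(N)$ be the largest number of irreducible components of $\mathcal F_r(X)$ over entrywise-nonzero complex $N\times N\times N$ tensors. Rank-one uniqueness gives $M_1(N)=1$. For $r\ge2$, there are $\Theta(N^2)$ unknowns, so Bézout's inequality permits $2^{O(N^2)}$ components. Three terms attain this order, and two terms do not.

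**Theorem 8.** *As $N\to\infty$,*

$$\log M_2(N)=\Theta(N\log N),\qquad \log M_r(N)=\Theta(N^2)\quad\text{for fixed } r\ge3 .$$

*Positive tensors attain both orders. For $r\ge3$, one tensor can have $2^{\Omega(N^2)}$ inequivalent positive regular representations.*

*Proof sketch.* With two terms, a label is determined by any two triangles in which the terms have different ratios. Three decision trees, each with $O(N)$ nodes, locate such triangles for all edges that have them. Every component is then reached by one of $N^{O(N)}$ rational maps of bounded degree in $O(N)$ variables.

For the lower bounds, each slice contains $\Theta(N)$ small blocks. With two terms, each slice chooses one active block. With three terms, every block makes its own binary choice. Appendix E proves both bounds. □

## 6 RELATED WORK

**BM decompositions.** Mesner & Bhattacharya (1990) introduced the product, Gnang & Filmus (2020) studied its rank, and Tian et al. (2025) applied it to video. The closest work is Anonymous (2027), whose normalization and rank-one theorem we use. We know of no earlier universality theorem, hardness result, or component count for BM representations. Lemma 2 is only a tool, and we do not optimize $n_0$. Its proof adapts the tropical degeneration of Draisma (2008) and the tangency argument of Chiantini & Ottaviani (2012).

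**Universality and hardness.** Universality theorems go back to Mnëv (1988), and Vakil (2006) developed their scheme-theoretic use. Shitov (2016) and Schaefer & Štefankovič (2018) proved that CP rank is as hard as solving polynomial equations. In those reductions the rank grows with the instance. Fixed-rank hardness is known with missing entries, as in rank-three matrix completion (Shitov, 2016), and with side constraints, as in rank-two nonnegative Gram feasibility (Majumdar, 2026). Theorem 4 needs neither, and it determines the whole fiber. The reduction of arithmetic to addition and inversion is due to Abrahamsen et al. (2018). We use a variant that is valid on a complex polydisc, with bracket notation adapted from Abrahamsen & Miltzow (2019).

## 7 DISCUSSION AND CONCLUSION

Bounding the number of BM terms does not bound the complexity of the ambiguity. Positivity and nonseparable template ratios leave every compact real algebraic set available as a fiber. Unless $\mathrm P=\exists\mathbb R$, no efficiently checkable condition characterizes local or global identifiability, even for two terms.

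The tensors constructed here are special, and the results make no claim about typical data. One quantitative question remains open. Theorem 4, applied to the equations $x_i^2=x_i$, gives $2^{\Omega(N)}$ isolated two-term representations, while Theorem 8 allows $2^{O(N\log N)}$. Our matching example for Theorem 8 has positive-dimensional components, so it does not close this gap.

## REPRODUCIBILITY STATEMENT

All proofs are in the main text or Appendices A–E. No claim relies on a numerical experiment or computer calculation.

## A RIGID REPRESENTATIONS IN LARGE FORMATS

*Proof of Lemma 2.* Let $L$ be the space of arrays of the form $a_{ik}+b_{ij}+c_{jk}$. The alternating sum of any $\ell\in L$ over a $2\times2\times2$ box is zero. The entrywise-nonzero terms form the set $\mathcal V^\circ=\exp L$, whose tangent space at $T$ is $T\odot L$. Its closure $\mathcal V$ is irreducible, has dimension $\dim L$, and contains all terms with zero entries. A representation is regular exactly when the sum $\sum_tT_t\odot L$ is direct.

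*Step 1: the sum is generically direct.* Take three parts of size $n_1$ and color the edges independently and uniformly with $r$ colors. Consider a color $t$ and a set of at most four vertices outside one part. Each vertex of that part is joined to the whole set in color $t$ with probability at least $r^{-4}$, independently. For large $n_1$, a union bound gives a coloring in which there are always at least two such vertices.

Let $R_t$ be the set of triangles with at least two edges of color $t$. These sets are disjoint. Given $(i,j,k)$, choose successively $i'\ne i$, $j'\ne j$, and $k'\ne k$, each joined in color $t$ to the vertices already present in the other two parts. The other seven triangles of the resulting box lie in $R_t$. Hence any $\ell\in L$ vanishing on $R_t$ is zero. Choose $R_t'\subseteq R_t$ such that restriction $L\to\mathbb C^{R'_t}$ is bijective.

Set $\theta_e(t)=\lambda$ if $e$ has color $t$, and $\theta_e(t)=1$ otherwise. Restrict the map $(\ell_t)\mapsto\sum_tT_t\odot\ell_t$ to the rows $\bigcup_tR'_t$, and divide each row in $R_t'$ by the corresponding entry of $T_t$. As $\lambda\to\infty$, this matrix tends to an invertible block-diagonal matrix. The sum is therefore direct for generic labels in this format.

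Put $n_0=\max(n_1+1,2r)$, and take any format with sides at least $n_0$. Generically, directness holds on every $n_1\times n_1\times n_1$ subbox. Consequently:

(∗) If $\sum_tT_t\odot\ell_t$ vanishes on a subbox with sides at least $n_1$, then every $\ell_t$ vanishes there.

*Step 2: tangency forces a linear combination.* Assume (∗) and $T'\odot L\subseteq\bigoplus_tT_t\odot L$. The indicator $1_{ij}$ of the line $\{(i,j,\cdot)\}$ lies in $L$, so $T'\odot1_{ij}=\sum_tT_t\odot\ell_t$ for some $\ell_t\in L$. Apply (∗) after deleting index $i$, and again after deleting index $j$. Each $\ell_t$ is then supported on this line, and the alternating-sum identity makes it constant there.

Summing over lines gives $T'_{ijk}=\sum_tc_t(i,j)T_t(i,j,k)$. The other two modes give similar expressions with coefficients $c_t'(j,k)$ and $c_t''(i,k)$. Directness forces $c_t=c_t'=c_t''$, so these coefficients are constants.

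*Step 3: generically, $\sum_tc_tT_t\in\mathcal V$ only if at most one $c_t$ is nonzero.* On each $2\times2\times2$ box, every point of $\mathcal V$ satisfies a quartic: the product of the four even entries equals that of the four odd entries. Choose $r$ vertex-disjoint boxes, and fix $c$ with at least two nonzero coordinates. As the labels vary, $\sum_tc_tT_t$ takes every value on a box, using one term for each of its two slices.

The $r$ quartics are therefore nonzero polynomials in disjoint sets of labels, and their common zero set has codimension at least $r$. The class of $c$ varies in $\mathbb P^{r-1}$, so the union of these zero sets is not dense.

*Step 4: uniqueness.* Let $G\subseteq(\mathcal V^\circ)^r$ be a dense open set on which (∗) and Step 3 hold. Let $\Sigma$ be the closure of the image of the sum map on $\mathcal V^r$. By Step 1, $\dim\Sigma=\dim\mathcal V^r$. Remove from $\Sigma$ its singular locus and the closure of the image of $\mathcal V^r\setminus G$. Both have smaller dimension.

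Any two decompositions $(T_t)$ and $(T_t')$ of a remaining tensor lie in $G$. Both $\bigoplus_tT_t\odot L$ and $\bigoplus_tT'_t\odot L$ equal the tangent space of $\Sigma$ at that tensor. By Steps 2 and 3, each $T_t'$ is a multiple of some $T_{t'}$. Each tuple is linearly independent and their sums agree, so they coincide up to order. All excluded sets can be taken to be defined over $\mathbb Q$, which gives the required polynomial. □

## B CONSTRUCTION OF THE FRAME

*Proof of Proposition 3.* Add a set $Q_a$ of $n_0$ vertices to $P_a$, and call $Q=\bigcup_aQ_a$ the *core*. Place index 1 of each mode in the core.

Fix a class $a$. The hyperplane $\delta_a^\perp$ contains $\mathbf 1=(1,\dots,1)$, so it is spanned by positive rational vectors $g_c$ indexed by $c\in Q_{a+2}$. Consider the graph of free edges on $P_a\cup P_{a+1}$. For each connected component $S$, including isolated vertices, and each $c\in Q_{a+2}$, introduce a parameter vector $h_{S,c}$. Set

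$$\theta_{uc}=h_{S,c}\quad(u\in S\cap P_a),\qquad\theta_{vc}=g_c\oslash h_{S,c}\quad(v\in S\cap P_{a+1}). \tag{4}$$

As $a$ varies, this labels each edge between the pattern and the core exactly once. The labels inside the core are further parameters. We require three conditions:

- **(F1)** The core is rigid, and none of its template ratios is separable.
- **(F2)** For each pattern vertex $v$, the labeling of $Q\cup\{v\}$ is rigid.
- **(F3)** For each nonfree edge $uv$ of class $a$, the vectors $\theta_{uc}\odot\theta_{vc}$, $c\in Q_{a+2}$, span $\mathbb Q^r$.

Each condition follows from the nonvanishing of a nonzero Laurent polynomial in the parameters. For (F1) and (F2), the labels involved vary independently, so Lemma 2 applies; nonseparability adds some $2\times2$ minors. For (F3), the components are complete bipartite, so $u$ and $v$ lie in different components $S,S'$. The vectors $g_c\odot h_{S,c}\oslash h_{S',c}$ are then generic.

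There are $O(q^2)$ polynomials, each of bounded degree in boundedly many variables. Assign positive integers to the variables one at a time, keeping every polynomial nonzero. Each step excludes $O(q^2)$ values. This finds parameters of size $O(q^2)$ in polynomial time. Define $X$ on the new triangles using these labels and the base labels $\beta_e$.

For a free edge $uv$, equation (4) gives $\theta_{uc}\odot\theta_{vc}=g_c\perp\delta_a$. Together with (F1), this proves part 1.

Every entry in (2) belongs to an edge meeting the core. Thus one fixed positive rational gauge transformation normalizes all extended labelings. Moreover, restriction to $Q$ or to $Q\cup\{v\}$ is a morphism of fibers. By rigidity, each restricted fiber consists of $r!$ reduced points. Restriction to $Q$ therefore splits $\mathcal F_r(X)$ into $r!$ open and closed pieces permuted by $S_r$.

On the piece with the original ordering, restriction to each $Q\cup\{v\}$ is a constant morphism. After undoing the fixed gauge transformation, all new labels equal their prescribed values. The remaining equations from new triangles are

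$$\langle\theta_{uv}-\beta_{uv},\ \theta_{uc}\odot\theta_{vc}\rangle=0\qquad(c\in Q_{a+2}).$$

They are linear with constant coefficients. By (F3) and the choice of $g_c$, they say exactly that the labeling is admissible. The old triangles supply the equations of $\mathcal S$. This proves part 2.

Finally, take a representation over $\mathbb K$ with zeros allowed. By (F1) and (F2), all its labels on edges meeting the core are entrywise nonzero. No term is zero, and the representation can be normalized over $\mathbb K$. The preceding argument then proves part 3. □

## C ENCODING POLYNOMIAL SYSTEMS

A *trinomial system* has invertible unknowns $y_1,y_2,\dots$, the constant $y_0=1$, and equations

$$\sum_{a=0}^2\alpha_a\,y_{l_a}^{\sigma_a}=0,\qquad\alpha_a\in\Bbbk^\times,\quad\sigma_a\in\{1,-1\}. \tag{5}$$

Indices may repeat, and every unknown occurs in some equation.

**Lemma 9.** *For every trinomial system and every sufficiently small rational $\epsilon>0$, there is a pattern of linear size, with all directions equal to $\delta=\epsilon(1,-1,0,\dots,0)$, whose scheme $\mathcal S$ is isomorphic to the solution scheme of the system.*

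*Proof.* We build a directed graph $H$ whose edges run from $P_a$ to $P_{a+1}$.

For each $y_l$, including $y_0$, create a *root edge* from a new vertex in $P_0$ to a new vertex $p_l\in P_1$. For each equation (5), create a new directed triangle $v_0v_1v_2$ with $v_a\in P_a$. Join $p_{l_a}$ to $v_a$ by a directed path with new interior vertices. Choose its length $\ell\in\{2,\dots,7\}$ so that $\ell\equiv a-1\pmod3$ and $(-1)^\ell=\sigma_a$. Add isolated vertices, at least one per part, to make the parts equal in size.

The root edge of $y_0$ is nonfree and has base label $\mathbf 1+\delta$, so it carries $\xi=1$. All other edges of $H$ are free. Edges outside $H$ are nonfree and carry $\xi=0$. All other base labels are $\mathbf 1$. Every edge of $H$ has a tail of outdegree one or a head of indegree one. The free edges in each class therefore form disjoint stars, as a pattern requires.

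Give a triangle $\tau$ the target $r+2\epsilon^2c_\tau$, where:

- $c_\tau=0$ if $\tau$ contains zero, one, or three edges of $H$;
- $c_\tau=1/\alpha_a$ if its two edges in $H$ are the last edge of a path into $v_a$ and the edge $v_av_{a+1}$;
- $c_\tau=1$ for every other triangle with two edges in $H$.

The base labels and targets are positive for small $\epsilon$. By (3), triangles with at most one edge in $H$ impose no equation. No edge leaves an equation triangle, and $H$ is acyclic elsewhere. The equation triangles are therefore the only ones with three edges in $H$. The triangles with two edges correspond exactly to the remaining directed paths of length two, and each imposes $\xi\xi'=c_\tau$.

Call the root coordinates $y_l$. The two-edge equations make them invertible and determine every other coordinate exactly once. Along a path, the values alternate between $y_l^{-1}$ and $y_l$, and

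$$\xi_{v_av_{a+1}}=(\alpha_ay_{l_a}^{\sigma_a})^{-1}.$$

With these substitutions, the residual on an equation triangle is

$$2\epsilon^2\,\xi_{v_0v_1}\xi_{v_1v_2}\xi_{v_2v_0}\sum_{a=0}^2\alpha_ay_{l_a}^{\sigma_a}. \tag{6}$$

This is a unit times the left side of (5). □

*Proof of Theorem 4.* Discard zero polynomials, and scale each $f_j$ so that the absolute values of its coefficients sum to at most one. For a polynomial $w$, write $[w]$ for an unknown intended to equal $2+w$. Start with the unknowns $[x_i]=2+x_i$, and introduce new unknowns by the trinomial equations

$$[1]=y_0+2y_0,\qquad[\lambda w]=\lambda[w]+2(1-\lambda)y_0\quad(\lambda\ne0,1),$$

$$\Big[\frac{u+w}2\Big]=\frac12[u]+\frac12[w],\qquad b_w=[w]^{-1}+[-w]^{-1},\qquad[w^2]=6y_0-4b_w^{-1}.$$

The last equation is correct because $b_w=4/(4-w^2)$. Introduce every $[-x_i]$, so that each initial unknown occurs.

Sums are obtained by averaging and doubling. Products are obtained from $uw=(\frac{u+w}2)^2-(\frac{u-w}2)^2$. Building monomials and then partial sums produces all $[f_j]$ in linearly many steps. Every intermediate polynomial is bounded by one on $\Delta$. Finally, impose $[f_j]-y_0-y_0=0$.

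Each defining equation sets a new invertible unknown equal to a regular function of the earlier ones. It therefore restricts to the open set where that function is nonzero. Let $U_0\subseteq\mathbb A^\nu$ be the resulting open set. The solution scheme of the full trinomial system is $Z\cap U_0$. On $\Delta$, every unknown has modulus between $4/5$ and $3$, so $\Delta\subset U_0$.

The substitutions in Lemma 9 define every $\xi_e$ as a regular function on all of $U_0$. On $\Delta$, these functions are bounded by $K=3\max(1,\max|\alpha|^{-1})$, where $\alpha$ ranges over the trinomial coefficients. Choose a rational $\epsilon\in[1/(4K),1/(2K)]$, with $\epsilon=1/(2K)$ when $\Bbbk=\mathbb Q$. The base labels and targets are then positive.

Let $U\subseteq U_0$ be the open set where all $1\pm\epsilon\xi_e$ are nonzero. It contains $\Delta$, and the labels are positive at real points of $\Delta$. We have $\mathcal S^\times\cong Z\cap U$. Apply Proposition 3, and let $z(x)$ be the normalized extension of the labeling $\xi(x)$. All assertions follow. □

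## D COMPLEXITY AND STABILITY

*Proof of Theorem 6.* For part 1, equation (1) is itself a polynomial system. Conversely, given a system $g$, let $f$ be its homogenization with a new variable $x_0$. To the trinomial system for $f$, add an invertible unknown $y$ with $y=[x_0]-2y_0$.

Any solution over $\mathbb K$ has $x_0\ne0$ and yields a solution of $g$. Any solution of $g$ gives a zero of $f$ with $x_0\neq0$. Scaling this zero into $\Delta$ by a nonzero rational number gives a solution of the trinomial system. Lemma 9 and Proposition 3, parts 1 and 3, complete the reduction.

For parts 2 and 3, we use the following result of Schaefer (2013): deciding whether rational polynomials of degree at most two have a common zero in the real unit ball is $\exists\mathbb R$-complete. A slack variable replaces the ball by the unit sphere. Let $g_j$ be such an instance.

For part 2, take the homogenized equations $g_j^h(x_0,x)=0$ together with $\sum_ix_i^2=x_0^2$. We may assume that no $g_j$ is constant. The real zero set is a cone, and the origin is isolated exactly when the instance is infeasible. By Theorem 4, this is equivalent to local identifiability of $z(0)$.

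For part 3, take

$$x_0(x_0-1)=0,\qquad(1-x_0)x_i=0,\qquad x_0g_j(x)=0,\qquad x_0\Big(\sum_ix_i^2-1\Big)=0,$$

where $i\ge1$. The origin is a reduced isolated point, so $z(0)$ is regular. The other real solutions lie in $\Delta$ and correspond to solutions of the instance. Hence $z(0)$ is globally identifiable exactly when the instance is infeasible.

In both reductions, $z(0)$ is positive, rational, and computable in polynomial time. Finally, failure of global identifiability is an existential real statement, since it asks for a point of the fiber different from $r!$ given points. □

*Proof of Proposition 7.* Use the equations $x_{i+1}=x_i^2$ for $i<\nu$. For part 1, add $x_\nu^2=0$. For part 2, add $x_1(2x_1-1)=0$ and $x_\nu=0$. In each case the origin is the only solution, and in the second case it is reduced. Thus $z(0)$ has the stated identifiability and regularity properties.

The trinomial coefficients belong to a fixed finite set, so $\epsilon$ is independent of $\nu$. Padding with isolated vertices allows any large $N$, with $\nu=\Omega(N)$. The parameter bounds in Appendix B show that the entries of $z(0)$ have $O(\log N)$ bits.

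Let $x(s)=(s,s^2,s^4,\dots,s^{2^{\nu-1}})$. Consider the triangle formed by the root edge of $[x_1]$ and an isolated vertex. The first term of $z(x(s))$ equals $1+(2+s)\epsilon$ there, while every term of $z(0)$ is at most $1+2\epsilon$. Hence $\operatorname{dist}(z(x(s)),z(0))\ge\epsilon s$.

For $x\in\Delta$, the labeling $z(x)$ matches $X$ except on the triangles encoding $[f_j]-y_0-y_0=0$. By (6),

$$\|F(z(x))-X\|_F\le\|f(x)\|_2/(4\epsilon).$$

In part 1, $\|f(x(s))\|_2=s^{2^\nu}$. In part 2, $\|f(x(1/2))\|_2=2^{-2^{\nu-1}}$. Both claims follow for sufficiently small $c$. □

## E COUNTING IRREDUCIBLE COMPONENTS

We use Bézout's inequality in the following form: a subset of $\mathbb C^D$ defined by any number of polynomials of degree at most $e$ has at most $e^D$ irreducible components (Heintz, 1983). Passing to an open subset cannot increase this number. In particular, $M_r(N)\le3^{3rN^2}$. The next three arguments complete the proof of Theorem 8.

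### E.1 THE UPPER BOUND FOR TWO TERMS

Fix an entrywise-nonzero $X$, and let $\mathcal W$ be the set of all its entrywise-nonzero two-term representations, without normalization. It is the product of $\mathcal F_2(X)$ with the gauge torus, so it has the same number of components. Write $\theta_e=(a_e,b_e)$ and $\rho_e=b_e/a_e$.

*Choosing one point on each component.* The triangles through an edge $e$ give linear equations in $(a_e,b_e)$. Call $e$ *loose* at a point of $\mathcal W$ if these equations are all proportional. This is a closed condition. For a component $W$, let $W^\circ$ be the nonempty open set of points that lie on no other component and whose loose edges are loose throughout $W$.

At a point of $W^\circ$, the label of a loose edge can move along a line parametrized by $a_e$. After deleting the points with a zero entry, this is an irreducible curve in $\mathcal W$. It therefore lies in $W$, and all but finitely many of its points lie in $W^\circ$.

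Start with one point in each $W^\circ$ and treat the edges one at a time. For an edge $e$, choose a value $\kappa_e$ outside the finitely many values excluded by the components on which $e$ is loose, and move $a_e$ to $\kappa_e$ on those components. This gives points $z_W\in W^\circ$ such that $a_e=\kappa_e$ on every loose edge, with $\kappa_e$ independent of $W$.

*Decision trees.* Let $V_0,V_1,V_2$ be the index sets, and fix anchors $o_a\in V_a$. At $z_W$, define *profiles* on $V_2$ by

$$\pi_u(w)=\rho_{uw}/\rho_{uo_2}\quad(u\in V_0),\qquad\pi_v(w)=\rho_{vo_2}/\rho_{vw}\quad(v\in V_1).$$

The triangles $uvo_2$ and $uvw$ give independent equations for $\theta_{uv}$ exactly when $\pi_u(w)\ne\pi_v(w)$. In particular, $uv$ is loose exactly when $\pi_u=\pi_v$.

Starting from $V_0\cup V_1$, split any set whose profiles are not all equal according to their values at one test vertex $w$ where they differ. The resulting tree has at most $2N$ leaves and $4N$ nodes. Construct the analogous trees for the other two classes of edges.

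The *type* of $z_W$ records the three tree shapes, their test vertices, and the leaf containing each vertex. There are $N^{O(N)}$ types. The *parameters* of $z_W$ are the profile values on the tree branches and the labels of all edges meeting an anchor. There are at most $24N$ scalar parameters.

*Reconstruction.* Consider an edge $uv$ between $V_0$ and $V_1$ that meets no anchor; the other classes are symmetric. If $u$ and $v$ share a leaf, then $a_{uv}=\kappa_{uv}$, and the triangle $uvo_2$ gives $b_{uv}$.

Otherwise, let $w$ be the test vertex at the node where they separate. The parameters include $\pi_u(w)$ and $\pi_v(w)$, so they determine $\rho_{uw}$ and $\rho_{vw}$. Now

$$X_{uo_1w}=a_{uw}\big(a_{uo_1}a_{o_1w}+\rho_{uw}b_{uo_1}b_{o_1w}\big).$$

The bracket is nonzero because $X_{uo_1w}\ne0$. This determines $\theta_{uw}$, and the triangle $o_0vw$ similarly determines $\theta_{vw}$. Cramer's rule on $uvo_2$ and $uvw$ then gives $\theta_{uv}$.

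*Counting.* For each type, these formulas express every label as a rational function of the parameters, of degree bounded by an absolute constant. Consider the parameter points at which the formulas are defined and yield a point of $\mathcal W$. They form an open subset of an algebraic set defined in bounded degree, so this set has $2^{O(N)}$ components.

Each $z_W$ is the image of a point on one such component. The image of that component is irreducible and contains $z_W$, so it lies in $W$ and contains no $z_{W'}$ with $W'\ne W$. Hence $M_2(N)\le N^{O(N)}2^{O(N)}$. □

### E.2 THE LOWER BOUND FOR TWO TERMS

Take parts of size $q=N-n_0$, with indices $i,j,k$, and use the direction $\delta=(1,-1)$. Make all edges $ij$ and $jk$ free, with labels $\mathbf 1+x_{ij}\delta$ and $\mathbf 1+y_{jk}\delta$. Give $ik$ the fixed label $\mathbf 1+\delta/2$ if $i=k$, and $\mathbf 1$ otherwise. Set every target to $2$. The equations are

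$$x_{ij}y_{jk}=0\quad(i\ne k),\qquad(1+2x_{ij})(1+2y_{ji})=1 .$$

The second equation shows that $x_{ij}=0$ exactly when $y_{ji}=0$. For fixed $j$, the first then allows at most one $i$ with $x_{ij}\ne0$. The solution set for that $j$ is a union of $q$ distinct irreducible conics through the origin.

Different values of $j$ involve disjoint unknowns, so $\mathcal S$ has $q^q$ components. Each contains the origin, which lies in $\mathcal S^\times$. Proposition 3 gives $M_2(N)\ge q^q$. □

### E.3 THE LOWER BOUND FOR THREE OR MORE TERMS

Let

$$\delta=\tfrac79(1,2,-3,0,\dots,0),\qquad\delta'=\tfrac7{10}(-5,4,1,0,\dots,0).$$

The vectors $\mathbf 1,\delta,\delta'$ are pairwise orthogonal, and $\delta\odot\delta'=\delta+\delta'$. Take $q=N-n_0$, and make all edges $ij$ and $jk$ free, with labels $\mathbf 1+x_{ij}\delta$ and $\mathbf 1+y_{jk}\delta'$. Then

$$(\mathbf 1+x\delta)\odot(\mathbf 1+y\delta')=\mathbf 1+x(1+y)\delta+y(1+x)\delta'.$$

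For each pair $(i,k)$, choose rational numbers $\lambda,\lambda',\gamma$. Give $ik$ the fixed label

$$\mathbf 1+\eta\Big(\frac{\lambda-\gamma}{\langle\delta,\delta\rangle}\,\delta+\frac{\lambda'-\gamma}{\langle\delta',\delta'\rangle}\,\delta'\Big),$$

and give every triangle through it the target $r+\eta\gamma$. These data are positive for small rational $\eta>0$. On the open set with coordinates $\tilde x=x/(1+x)$ and $\tilde y=y/(1+y)$, the triangle equation is equivalent to

$$\lambda\tilde x+\lambda'\tilde y=\gamma(1+\tilde x\tilde y). \tag{7}$$

Form $\lfloor q/2\rfloor$ disjoint blocks, each with two indices $i$ and two indices $k$. If $q$ is odd, make the edges at the leftover indices $i$ and $k$ nonfree. For pairs $(i,k)$ not in a common block, take $\lambda=\lambda'=\gamma=0$, so that (7) imposes nothing.

Put $h=1/100$ and $\gamma_\pm=3h/(1\pm2h^2)$. Within a block, use the four pairs $(i,k)$ to impose, for every $j$,

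$$\tilde x_1-\tilde y_1=0,\quad\tilde x_2+\tilde y_2=0,\quad\tilde x_1-\tilde y_2=\gamma_-(1+\tilde x_1\tilde y_2),\quad\tilde x_2+\tilde y_1=\gamma_+(1+\tilde x_2\tilde y_1).$$

Eliminating $\tilde y_1,\tilde y_2$ gives

$$\tilde x_1+\tilde x_2=\gamma_-(1-\tilde x_1\tilde x_2)=\gamma_+(1+\tilde x_1\tilde x_2).$$

This is a nonsingular linear system in the sum and product of $\tilde x_1,\tilde x_2$, with solution $3h$ and $2h^2$. The block therefore has the two simple solutions $(h,2h)$ and $(2h,h)$. In both, $|x|,|y|\le1/49$, so all labels are positive.

The choices are independent across blocks and across $j$. Thus $\mathcal S^\times$ has at least $2^{q\lfloor q/2\rfloor}$ positive reduced isolated points. By Proposition 3, these are inequivalent positive regular representations of one positive tensor. □
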